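# Minimax mean squared error of look-ahead estimation for uniformly ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the invariant distribution $\pi$ of a uniformly ergodic kernel on a countable space can be estimated from a trajectory of length $n$ and the rows of the kernel at the visited states. Look-ahead estimators use these rows to reduce the constant in the $1/n$ mean squared error of the empirical measure. We show that the rate itself can be improved, and we determine by how much. Looking ahead until the chain leaves the states already seen gives a tuning-free estimator with mean squared error $O(t_{\rm mix}^2\mathbf E|R_n|/n^2)=o(1/n)$, where $R_n$ is the set of visited states. For stationary data, consider the kernels with mixing time at most $\tau\le n$ and $\pi\le w$, where $w$ is any envelope equal to $1$ at four states. Up to universal constants, this estimator is minimax over that class, and the minimax risk is
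$$\frac{\tau}{n}\min\Big\{1,\ \tau\sum_x\min\big(w(x),1/n\big)\Big\}.$$
For reversible kernels, the minimax risk becomes $\frac\tau n\min\{1,\sum_x\min(w(x),\tau/n)\}$. For the random surfer with restart and bounded out-degree, we find the minimax rate at every look-ahead depth. Finally, in a parametric model that is smooth at the true parameter, we plug in an efficient estimator of that parameter. The limiting variance of every bounded functional is then at most that of the empirical estimator, even if the estimated kernel has no invariant distribution.

**AI disclosure.** This manuscript was written by an AI system.

## 1 Introduction

### 1.1 Problem formulation

Let $P$ be a transition kernel on a countable set $\mathcal X$, with unique invariant distribution $\pi$. The equation $\pi=\pi P$ is of no direct use when $\mathcal X$ is too large, is infinite, or is only defined implicitly. One can nevertheless run the chain and evaluate the row $P(\cdot|x)$ at any state $x$ that it meets. Azaïs, Henry and Péchoux [2, Subsection 2.1] accordingly consider the data
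$$X_1,\dots,X_n\qquad\text{and}\qquad P(\cdot|X_1),\dots,P(\cdot|X_n).\tag{1}$$
They ask how the rows can be used to improve on the empirical measure $\widehat\pi_n^{\,0}=n^{-1}\sum_i\delta_{X_i}$ in terms of the mean squared error
$$\mathbf{MSE}(\tilde\pi_n)=\mathbf E\|\tilde\pi_n-\pi\|_2^2 .$$

We call *local estimator* any function, possibly randomised, of the data (1). We look for the smallest MSE that a local estimator can achieve from Markovian data. Since $P$ determines $\pi$, all the uncertainty comes from the rows that have not been seen, so the question is naturally a minimax one.

### 1.2 Look-ahead estimation and truncation

The standard way of using the rows is through the look-ahead estimators $\widehat\pi_n^{\,k}=\widehat\pi_n^{\,0}P^k$ [11]. McKeague and Wefelmeyer [14] proved that they reduce asymptotic variances for reversible kernels. By [2, Theorem 2.6], one step never increases the asymptotic MSE, even without reversibility, and further steps keep reducing it in the reversible case. For parametric kernels, [2, Corollary 4.8] gives a condition under which a sample-split plug-in version beats $\widehat\pi_n^{\,0}$, and this condition can fail. All these results concern the constant in front of $1/n$.

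Another approach treats part of the state space by linear algebra. The closest precursor of our estimator is the COSIMLA method of Zheng, Infanger and Glynn [19, 10], which solves linear systems on a chosen central set and simulates the excursions outside it. Stochastic complementation [15] and approximating martingales [12] are related ideas. Weare and Webber [18] obtain faster-than-Monte-Carlo upper bounds, driven by the tail of the solution, for a sparsified iteration that chooses which rows to read. Reweighting visited states by known unnormalised probabilities is studied in [6, 4]. On continuous spaces, faster rates can be obtained from smoothness [1]. To our knowledge, the minimax risk for the data (1) has not been determined.

### 1.3 Contribution

In Part I, the kernel is uniformly ergodic and the rows in (1) are exact. Section 2 replaces the fixed depth $k$ by the exit time from the set $A$ of states seen in the first half of the trajectory. The conditional risk of the resulting estimator is governed by the largest mean exit time from $A$, which can be computed from the data. Theorem 2.2 shows that this dependence is optimal for every realisation of the first half, provided infinitely many states are out of one-step reach of $A$. The asymptotic MSE studied in [2] is then zero for every uniformly ergodic kernel (Corollary 2.3).

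Our main result, Theorem 2.4, gives the minimax risk as a function of the sample size, the mixing time and the tail of $\pi$, up to universal constants. The same estimator attains it without knowing the mixing time or the tail. Theorem 2.5 solves the same problem for reversible kernels, with a different estimator. The two answers differ. If $\pi(x)\lesssim x^{-\beta}$ with $\beta>1$, the rows start to improve the rate at $n\approx\tau$ for reversible kernels, but only at $n\approx\tau^{\beta/(\beta-1)}$ in general.

Section 3 treats the random surfer with restart and bounded out-degree. At every depth $k$, the estimator $\widehat\pi_n^{\,k}$ misses the minimax rate for the information it uses by an explicit power of $n$.

In Part II, the rows are estimated in a parametric model. Under smoothness conditions at the true parameter only, the plug-in estimator is asymptotically linear in the parameter error (Theorem 4.1). With an efficient parameter estimator, its limiting variance never exceeds the empirical one (Corollary 4.2). These two results concern limiting distributions rather than moments. In the example of Section 5, the estimated kernel is transient with probability tending to $1/2$.

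# Part I. Known transition probabilities: a minimax approach

## 2 Mean squared error of local estimators

### 2.1 Exit look-ahead estimation of the invariant distribution

Throughout this part, $P$ is uniformly ergodic: $d(s)=\frac12\sup_x\|P^s(\cdot|x)-\pi\|_1\to0$. States of zero invariant mass are allowed. The mixing time $t_{\rm mix}$ is the first $s\ge1$ with $d(s)\le1/4$. Since $d(jt_{\rm mix})\le2^{-j}$ [13, Section 4.5], the centred Green function $G(\cdot|x)=\sum_{s\ge0}(P^s(\cdot|x)-\pi)$ satisfies
$$\|G\|:=\sup_x\|G(\cdot|x)\|_1\le4t_{\rm mix}.$$

As in [2], the label $\mathcal M(\mu,P)$ means that the data form a Markov chain with arbitrary initial distribution $\mu$, and $\mathcal M(\pi,P)$ means that this chain is stationary. A *test function* is a map $f$ from $\mathcal X$ to the unit ball of a real Hilbert space. The choice $f(x)=\delta_x\in\ell^2(\mathcal X)$ gives the MSE. Unless stated otherwise, the constants $C$ and $c$, and those implied by $\asymp$, are positive and universal.

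Let $n\ge2$, and set
$$m=\lceil n/2\rceil,\qquad N=n-m,\qquad A=\{X_1,\dots,X_m\},\qquad R_n=\{X_1,\dots,X_n\}.$$
Under $\mathbf E_x$, let $(Y_s)_{s\ge0}$ be a chain with kernel $P$ started at $x$, the set $A$ being held fixed. Define
$$T=\min\{s\ge1:Y_s\notin A\},\qquad \Gamma(\cdot|x)=\mathbf E_x\sum_{0\le s<T}\delta_{Y_s},\qquad t_A=\max_{x\in A}\mathbf E_xT,$$
and let $x_A\in A$ attain the maximum. When $t_A<\infty$, the *exit look-ahead estimator* is
$$\widehat\pi_n^{\,\rm ex}=\frac{\alpha\Gamma}{\alpha\Gamma(\mathcal X)},\qquad\text{where}\qquad\alpha=\delta_{x_A}+\sum_{i=m+1}^n\mathbf 1_{\{X_i\notin A\}}\delta_{X_i}.\tag{2}$$
This is an empirical version of the excursion identity $\pi=(\pi\mathbf 1_{A^c})\Gamma$. The extra atom at $x_A$ takes over when the second half rarely or never leaves $A$.

When $t_A=\infty$, the finite set $A$ contains a closed set. Then $\pi$ is the only probability vector on $A$ that is invariant under the block $P_{AA}$, and we put $\widehat\pi_n^{\,\rm ex}=\pi$.

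**Remark 2.1.** We have $\Gamma(\cdot|x)=\delta_x+P(\cdot|x)|_A(I-P_{AA})^{-1}$. The estimator therefore uses only transition probabilities between visited states. It requires two linear systems of size $|A|\le m$, whatever the size of $\mathcal X$. The optimality results below concern the sample size, not the running time.

### 2.2 Estimation given the first half of the data

The first result measures the value of the rows collected during the first half.

**Theorem 2.2** ($\mathcal M(\mu,P)$)**.** *Condition on $X_1,\dots,X_m$. Let $\tau\ge\|G\|$ be a positive integer, and set*
$$\mathcal R=\frac{\tau^2}{\max(\tau,t_A)\,\max(\tau,t_A,N)}.$$

1. *For every test function $f$, the conditional expectation of $\|\widehat\pi_n^{\,\rm ex}(f)-\pi(f)\|^2$ is at most $C\mathcal R$.*
2. *Suppose that infinitely many states cannot be reached from $A$ in one step. For every local estimator, there is a uniformly ergodic kernel $P'$, with the same rows as $P$ on $A$ and with $\|G'\|\le40\tau$, under which the conditional MSE is at least $c\mathcal R$.*

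*Proof.* See Appendices A.2 and A.3. ∎

The kernels $P$ and $P'$ give the same probability to the observed first half. Moreover, the first assertion, applied with $40\tau$, bounds the risk of $\widehat\pi_n^{\,\rm ex}$ by $C\mathcal R$ under all such $P'$. Hence $\mathcal R$ is the order of the conditional minimax risk. Averaging over the first half gives the following bound.

**Corollary 2.3** ($\mathcal M(\mu,P)$)**.** *For every test function $f$ and every $n\ge2$,*
$$\mathbf E\|\widehat\pi_n^{\,\rm ex}(f)-\pi(f)\|^2\le C\,\frac{t_{\rm mix}}n\min\Big\{1,\ \frac{t_{\rm mix}\mathbf E|R_n|}{n},\ t_{\rm mix}\sum_x\min\big(\pi(x),1/n\big)\Big\}.$$
*In particular, $n\,\mathbf{MSE}(\widehat\pi_n^{\,\rm ex})\to0$.*

*Proof.* See Appendix A.4. ∎

### 2.3 Minimax rate for general kernels

Let $\mathcal X=\{1,2,\dots\}$. As in universal coding [3], we describe the tail of $\pi$ by an *envelope*. Here this means any function $w:\mathcal X\to[0,1]$ with $w(1)=\dots=w(4)=1$. Let $\mathcal P(\tau,w)$ be the set of uniformly ergodic kernels with $t_{\rm mix}\le\tau$ and $\pi\le w$.

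**Theorem 2.4** ($\mathcal M(\pi,P)$)**.** *For every envelope $w$ and all integers $n\ge2$ and $1\le\tau\le n$,*
$$\inf_{\tilde\pi_n\ \rm local}\ \sup_{P\in\mathcal P(\tau,w)}\mathbf{MSE}(\tilde\pi_n)\asymp\frac\tau n\min\Big\{1,\ \tau\sum_x\min\big(w(x),1/n\big)\Big\}.$$
*The upper bound is attained by $\widehat\pi_n^{\,\rm ex}$, for which it holds from any initial distribution.*

*Proof.* See Appendix A.5. ∎

The lower bound already holds for estimating the mass of a single state, so the rate is also sharp for bounded functionals.

### 2.4 Minimax rate for reversible kernels

Suppose that $P$ is reversible and that $\pi(X_1)>0$. The ratios $\pi(X_{i+1})/\pi(X_i)=P(X_{i+1}|X_i)/P(X_i|X_{i+1})$ then determine $\pi_A=\pi\mathbf 1_A/\pi(A)$. Thus
$$\widehat\pi_n^{\,\rm rev}=\frac1N\sum_{i=m+1}^n\Big(\mathbf 1_{\{X_i\in A\}}\pi_A+\mathbf 1_{\{X_i\notin A\}}\delta_{X_i}\Big)$$
is a local estimator, in the spirit of the reweighted estimators of [6].

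**Theorem 2.5** ($\mathcal M(\pi,P)$)**.** *Under the assumptions of Theorem 2.4,*
$$\inf_{\tilde\pi_n\ \rm local}\ \sup_{\substack{P\in\mathcal P(\tau,w)\\ P\ \rm reversible}}\mathbf{MSE}(\tilde\pi_n)\asymp\frac\tau n\min\Big\{1,\ \sum_x\min\big(w(x),\tau/n\big)\Big\},$$
*and the upper bound is attained by $\widehat\pi_n^{\,\rm rev}$.*

*Proof.* See Appendix A.6. ∎

The table evaluates both rates for three envelopes. In the second row, the constants depend on $\beta>1$.

| Envelope $w(x)$ | General kernels | Reversible kernels |
|---|---|---|
| $1$ | $\tau/n$ | $\tau/n$ |
| $\min(1,(4/x)^\beta)$ | $\min(\tau/n,\ \tau^2n^{1/\beta-2})$ | $(\tau/n)^{2-1/\beta}$ |
| $\min(1,2^{4-x})$ | $\min(\tau/n,\ \tau^2n^{-2}\log n)$ | $(\tau/n)^2\log(en/\tau)$ |

**Remark 2.6.** Look-ahead at a fixed depth does not achieve these faster rates. Let $\pi$ be uniform on $\{1,2\}$ and $\rho=4^{-1/\tau}$. Put $P(\cdot|x)=\rho\delta_x+(1-\rho)\pi$ on $\{1,2\}$ and $P(\cdot|x)=\pi$ elsewhere. This kernel belongs to all the classes above, and
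$$\mathbf{MSE}(\widehat\pi_n^{\,k})=\frac{\rho^{2k}}{2n^2}\sum_{i,j\le n}\rho^{|i-j|}\asymp\rho^{2k}\,\frac\tau n .$$

## 3 Exit look-ahead estimation in the random surfer model

Let $\mathcal X$ be infinite, and fix a state $o$, an integer $\Delta\ge2$ and $\rho\in\,]0,1[$. Let $\mathcal S$ be the set of kernels
$$P(\cdot|x)=(1-\rho)\delta_o+\rho\,Q(\cdot|x),$$
where $Q$ is a kernel with at most $\Delta$ non-zero entries per row. Then $\pi$ is a personalised PageRank vector.

For $k\ge1$, an estimator has *depth $k$* if it uses only the trajectory and the rows of the states reachable from it in fewer than $k$ steps. This is the information used to compute $\widehat\pi_n^{\,k}$. Aggregates of $\widehat\pi_n^{\,0},\dots,\widehat\pi_n^{\,k}$ also have depth $k$ if their weights are computed from that information.

**Theorem 3.1** ($\mathcal M(\pi,P)$)**.** *Let $\gamma=\log\Delta/\log(\Delta/\rho)\in\,]0,1[$. For all $n\ge2$ and $k\ge1$, with constants depending only on $\Delta$ and $\rho$,*
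$$\inf_{\tilde\pi_n\text{ of depth }k}\ \sup_{P\in\mathcal S}\mathbf{MSE}(\tilde\pi_n)\asymp\frac{\rho^{2k}}{n^{2-\gamma}},\qquad\text{whereas}\qquad\sup_{P\in\mathcal S}\mathbf{MSE}(\widehat\pi_n^{\,k})\asymp\frac{\rho^{2k}}n .$$
*The minimax rate is attained by $\widehat\pi_n^{\,\rm ex}P^k$.*

*Proof.* See Appendix B. ∎

The trajectory visits $O(r)$ distinct states on average, where $r=n^\gamma$, and $n^{\gamma-2}=r^{-1-2\log_\Delta(1/\rho)}$. The same exponent appears in the upper bound of [18] for an iteration that selects $r$ rows at each step. Theorem 3.1 shows that one passively observed trajectory achieves it, and that it is optimal in this observation scheme.

# Part II. Estimated transition probabilities: a plug-in approach

## 4 Limiting variance of the plug-in estimator

Let $\{P_\theta\}_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^d$, be a family of kernels. The data are stationary with kernel $P=P_{\theta^*}$, which is irreducible and uniformly ergodic. No ergodicity is assumed for the other kernels.

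**Condition 1.** There is $L\in L^2(\pi)$ such that $\|P_\theta(\cdot|x)-P(\cdot|x)\|_1\le L(x)\|\theta-\theta^*\|_2$ for all $x$ and all $\theta$ in a neighbourhood of $\theta^*$.

**Condition 2.** The map $\theta\mapsto\pi P_\theta\in\ell^1(\mathcal X)$ is differentiable at the interior point $\theta^*$. We write $B$ for its gradient, a $d\times\mathcal X$ matrix.

Let $\widehat\theta_n$ be an estimator, which may use the whole trajectory. The plug-in estimator $\widehat\pi_n^{\,\rm pl}$ is given by (2), with $P_{\widehat\theta_n}$ in place of $P$ and $X_1$ in place of $x_A$. If $A$ contains a set that is closed under $P_{\widehat\theta_n}$, we take instead an invariant distribution of that kernel carried by $A$.

**Theorem 4.1.** *Under Conditions 1 and 2, if $\widehat\theta_n-\theta^*=O_{\mathbf P}(n^{-1/2})$, then for every test function $f$,*
$$\widehat\pi_n^{\,\rm pl}(f)-\pi(f)=(\widehat\theta_n-\theta^*)^{\mathsf T}BGf+o_{\mathbf P}(n^{-1/2}).$$

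*Proof.* See Appendix C.1. ∎

Only the parameter error survives at first order. To compare with the asymptotic variance $\sigma_0^2(f)$ of $\widehat\pi_n^{\,0}(f)$, assume that the model has a score. By this we mean an $\mathbb R^d$-valued variable $\zeta=\zeta(X_1,X_2)$ such that
$$\mathbf E[\zeta\mid X_1]=0,\qquad B(y)=\mathbf E\big[\zeta\mathbf 1_{\{X_2=y\}}\big]\quad\text{for all }y,$$
and such that the Fisher information $J=\mathbf E[\zeta\zeta^{\mathsf T}]$ is finite and invertible.

**Corollary 4.2.** *Under these assumptions, suppose that $\sqrt n(\widehat\theta_n-\theta^*)$ converges in distribution to $\mathcal N(0,J^{-1})$. Then, for every bounded real $f$,*
$$\sqrt n\big(\widehat\pi_n^{\,\rm pl}(f)-\pi(f)\big)\xrightarrow{\ d\ }\mathcal N\big(0,\sigma_*^2(f)\big),\qquad\sigma_*^2(f)=(BGf)^{\mathsf T}J^{-1}(BGf)\le\sigma_0^2(f).$$

*Proof.* The convergence follows from Theorem 4.1. Let $g=Gf$ and $Z=g(X_2)-Pg(X_1)$. The martingale central limit theorem gives $\sigma_0^2(f)=\mathbf EZ^2$, and we have $BGf=\mathbf E[\zeta Z]$. Thus $\sigma_*^2(f)$ is the squared norm of the projection of $Z$ on the span of the coordinates of $\zeta$. ∎

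Whenever $\theta\mapsto\pi_\theta(f)$ exists and has gradient $BGf$, as on a finite space, $\sigma_*^2(f)$ is the parametric information bound (see [17] for efficiency theory in Markov models). Fan and Glynn [8] obtain efficient plug-in estimators for stochastic recursions under Lyapunov conditions that also control the estimated chain. No such control is needed here.

## 5 Plug-in estimation in a success-run chain

The next model shows the instability pointed out in [2, Proposition 1.1], within a smooth family. On $\{0,1,\dots\}$, let
$$P_\theta(0|x)=\frac1{1+e^{\theta x}}=1-P_\theta(x+1|x),\qquad\theta\in\mathbb R.$$

**Proposition 5.1.** *At $\theta^*=0$, the model satisfies the assumptions of Section 4, with $J=3/4$. If $\sqrt n\,\widehat\theta_n$ converges in distribution to $\mathcal N(0,4/3)$, then $P_{\widehat\theta_n}$ is transient with probability tending to $1/2$. Nevertheless,*
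$$\sum_x\sigma_*^2(\mathbf 1_{\{x\}})=\frac{32}{243}=\frac8{27}\sum_x\sigma_0^2(\mathbf 1_{\{x\}}).$$

*Proof.* See Appendix C.2. ∎

## A Proofs of Section 2

### A.1 Preliminary results

For a bounded function $f$, write $\bar f=f-\pi(f)$. Since $(I-P)Gf=\bar f$, optional stopping gives Dynkin's formula for every integrable stopping time $\sigma$:
$$\mathbf E_x\sum_{s<\sigma}\bar f(Y_s)=Gf(x)-\mathbf E_xGf(Y_\sigma).\tag{3}$$
Let $H_y=\min\{s\ge0:Y_s=y\}$. Taking $f=\mathbf 1_{\{y\}}$ and $\sigma=H_y\wedge j$, and letting $j\to\infty$, we obtain
$$\mathbf E_xH_y\le2\|G\|/\pi(y)\qquad\text{if }\pi(y)>0.\tag{4}$$
Next, $\|\sum_iv_i\|^2\le2\sum_i\langle v_i,\sum_{j\ge i}v_j\rangle$ for any vectors $v_i$. Together with (3), this gives, for sums over an interval of indices,
$$\mathbf E\Big\|\sum_i\bar f(X_i)\Big\|^2\le4\|G\|\,\sup\|f\|\,\sum_i\mathbf E\|\bar f(X_i)\|.\tag{5}$$

**Lemma A.1.** *Let $h$ be Hilbert-valued, $\phi=(I-P)h$, and let $b\ge1$ be an integer. Suppose that $\sup\|h\|\le a$ and $\sup_x\mathbf E_x\sum_{s<b}\|\phi(Y_s)\|\le a$. Then, for all integers $r\ge2$ and $N\ge1$ and every initial distribution,*
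$$\Big\|\sum_{s<N}\phi(Y_s)\Big\|_{L^r}\le C_r\,a\,\lceil N/b\rceil^{1/2}.$$

*Proof.* We use Kac's moment argument [9]. The $r$-th power of $\sum_{s<b}\|\phi(Y_s)\|$ is at most
$$r!\sum_{s_1\le\dots\le s_r<b}\ \prod_j\|\phi(Y_{s_j})\|.$$
By successive conditioning, its expectation is at most $r!\,a^r$.

The process $M_j=h(Y_j)-h(Y_0)+\sum_{s<j}\phi(Y_s)$ is a martingale. Cut $[0,N]$ into $\lceil N/b\rceil$ intervals of length at most $b$. The corresponding increments $d_j$ of $M$ satisfy $\|d_j\|_{L^r}\le(r+2)a$. Burkholder's inequality for Hilbert-valued martingales [5], followed by Minkowski's inequality, gives
$$\|M_N\|_{L^r}\le(r-1)\Big(\sum_j\|d_j\|_{L^r}^2\Big)^{1/2}.$$
The sum in the statement differs from $M_N$ by at most $2a$. ∎

All our lower bounds come from the next lemma, which uses the exchangeable priors of survey sampling [7].

**Lemma A.2.** *Let $q$ be a probability on a finite set $S$, and let $(P_\epsilon)_{\epsilon\in\{0,1\}^S}$ be kernels with invariant distributions $\pi_\epsilon$. Write $q(\epsilon)=\sum_yq(y)\epsilon_y$, and assume the following.*

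- *There are a random element $\xi$, whose law does not depend on $\epsilon$, and a set $V=V(\xi)\subset S$ with $\mathbf Eq(V)\le1/2$, such that the data under $P_\epsilon$ can be realised as a fixed function of $(\xi,\epsilon|_V)$.*
- *For some state $z$, we have $\pi_\epsilon(z)=\chi(q(\epsilon))$, where $\chi\in\mathcal C^1([0,1])$ and $|\chi'|\ge\kappa>0$.*

*Then every estimator $\tilde\pi$ satisfies*
$$\max_\epsilon\mathbf E_\epsilon\big(\tilde\pi(z)-\pi_\epsilon(z)\big)^2\ge\frac{\kappa^2}{24\,(\mathbf E|V|+2)}.$$

*Proof.* Project $\tilde\pi(z)$ on $\chi([0,1])$ and apply $\chi^{-1}$. This gives an estimator of $q(\epsilon)$ whose error is at most $\kappa^{-1}$ times the original one.

Independently of $\xi$, draw $\beta$ uniformly on $[0,1]$, and then draw the $\epsilon_y$ as independent Bernoulli$(\beta)$ variables. Given $(\xi,\epsilon|_V,\beta)$, the mean of $q(\epsilon)$ is $\sum_{y\in V}q(y)\epsilon_y+(1-q(V))\beta$. The mean posterior variance of $\beta$ after $j$ Bernoulli trials is $1/(6(j+2))$. By the law of total variance and the Cauchy–Schwarz inequality, the Bayes risk for $q(\epsilon)$ is therefore at least
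$$\mathbf E\,\frac{(1-q(V))^2}{6(|V|+2)}\ge\frac{(1-\mathbf Eq(V))^2}{6(\mathbf E|V|+2)}.\qquad∎$$

In three of the four applications, $\epsilon_y$ only decides which of two *twin states* $z_0,z_1$ follows $y$. The twins are entered only from $S$ and behave symmetrically. We then take for $\xi$ the trajectory with the twins merged, whose law does not depend on $\epsilon$. If the chain starts outside the twins, the data are determined by $\xi$ and by the $\epsilon_y$ of those $y\in S$ whose row is observed.

### A.2 Proof of Theorem 2.2: upper bound

We may assume that $t=t_A$ is finite. Let $b=\lceil\max(\tau,t)\rceil$, so that $\mathcal R\asymp\tau^2/(b\max(b,N))$. Put
$$g=Gf,\qquad T_0=\min\{s\ge0:Y_s\notin A\},\qquad h(x)=\mathbf E_xg(Y_{T_0}),\qquad u(x)=\mathbf E_xT_0 .$$
Then $\|g\|\le\tau$, $\|h\|\le\tau$ and $0\le u\le t$. By (3), $\Gamma\bar f=g-Ph$, so $\|\Gamma\bar f\|\le2\tau$. Also $\Gamma\mathbf 1=1+Pu$.

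On $A$ we have $h=Ph$ and $u=1+Pu$. Outside $A$ we have $h=g$ and $u=0$. Hence the functions $\phi=\mathbf 1_{A^c}\Gamma\bar f$ and $\ell=\mathbf 1_{A^c}\Gamma\mathbf 1$ satisfy
$$\phi=(I-P)h,\qquad1-\ell=(I-P)u.$$
The error is $\widehat\pi_n^{\,\rm ex}(f)-\pi(f)=U/D$, where
$$U=\Gamma\bar f(x_A)+\sum_{i=m+1}^n\phi(X_i),\qquad D=t+\sum_{i=m+1}^n\ell(X_i).$$

*The numerator.* The key point is that a block of length $b$ contributes only $O(\tau)$ to $U$, however often it leaves $A$. Let
$$\psi(x)=\mathbf 1_{\{x\notin A\}}\mathbf E_x[T\wedge\tau].$$
Splitting the excursion at time $\tau$ gives
$$\Gamma\bar f(x)=\mathbf E_x\sum_{s<T\wedge\tau}\bar f(Y_s)+\mathbf E_x\big[\Gamma\bar f(Y_\tau)\mathbf 1_{\{T>\tau\}}\big].$$
Since $\tau\mathbf P_x(T>\tau)\le\mathbf E_x[T\wedge\tau]$, it follows that $\|\phi\|\le4\psi$.

Attach to each $s<\tau$ with $Y_s\notin A$ the time interval that runs from $s$ until just before the next visit to $A^c$, truncated at length $\tau$. These intervals are disjoint and lie in $[0,2\tau[$. Therefore $F=\sum_{s<\tau}P^s\psi$ satisfies $0\le F\le2\tau$, and $\lambda=\pi(\psi)$ is at most $2$.

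For $0\le s<\tau$, we have
$$G\psi=\sum_{j<s}(P^j\psi-\lambda)+GP^s\psi,$$
and the first sum lies in $[-2\tau,2\tau]$. Averaging over $s$ and using $G\mathbf 1=0$, we get
$$|G\psi|\le2\tau+|G(F/\tau-1)|\le3\tau .$$
As $\psi$ vanishes on $A$, formula (3) with $x=x_A$ and $\sigma=T$ yields $\lambda t\le6\tau$. Hence $\lambda b\le12\tau$. Using (3) once more,
$$\sup_x\mathbf E_x\sum_{s<b}\|\phi(Y_s)\|\le4(\lambda b+6\tau)\le72\tau .$$
Lemma A.1 now gives
$$\|U\|_{L^4}\le C\tau\lceil N/b\rceil^{1/2}.\tag{6}$$

*The denominator.* We have $\mathbf E_x\sum_{s<b}\ell(Y_s)=b-u(x)+P^bu(x)\le2b$. Lemma A.1 therefore applies to $u$ with $a=3b$, and gives $\|N+t-D\|_{L^8}\le Cb\lceil N/b\rceil^{1/2}$. By Markov's inequality,
$$\mathbf P(D<N/2)\le C(b/N)^4\qquad\text{if }N>b.\tag{7}$$

*Conclusion.* Since $D\ge t$, we always have
$$\|U\|/D\le\min(2,\|U\|/t)\le2(\tau+\|U\|)/b.$$
If $N\le b$, this and (6) give the bound $C\tau^2/b^2$. If $N>b$, we split according to whether $D\ge N/2$. By (6), (7) and the Cauchy–Schwarz inequality,
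$$\mathbf E\frac{\|U\|^2}{D^2}\le C\,\frac{\tau^2N/b}{N^2}+C\,\frac{\tau^2N/b}{b^2}\Big(\frac bN\Big)^2\le C\frac{\tau^2}{bN}.\qquad∎$$

### A.3 Proof of Theorem 2.2: lower bound

Again assume $t=t_A<\infty$. Choose twins $z_0,z_1$ and a set $S$ of $2N$ further states, all outside $A$ and not reachable from $A$ in one step. Let $q$ be uniform on $S$. The kernel $P_\epsilon$ agrees with $P$ on $A$ and is defined elsewhere as follows.

- A state outside $A\cup S\cup\{z_0,z_1\}$ moves to a point of $S$ drawn from $q$.
- A state $y\in S$ moves to $z_{\epsilon_y}$.
- A twin moves to $x_A$ with probability $1/(2\tau)$ and otherwise stays put.

Call a move from a twin to $x_A$ a regeneration. A cycle between regenerations has mean length $\Lambda=t+2+2\tau\asymp\max(\tau,t)$. From any state, the next regeneration occurs after mean time at most $\Lambda$. The chain is aperiodic, and hence uniformly ergodic [16, Theorem 16.0.2].

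*The Green function.* Let $f$ be real with $|f|\le1$. Apply (3) for $P_\epsilon$ up to the first regeneration. The initial stay in $A$ contributes $u(x)(\pi(f)-\pi_\epsilon(f))$, up to an error of at most $2\tau$, by (3) for $P$. The rest of the path has mean length at most $2+2\tau\le4\tau$ and contributes at most $8\tau$. Hence
$$\big|G_\epsilon f(x)-G_\epsilon f(x_A)-u(x)\big(\pi(f)-\pi_\epsilon(f)\big)\big|\le10\tau .$$
Taking $x=x_A$ gives $t\,|\pi(f)-\pi_\epsilon(f)|\le10\tau$. Since $u\le t$, we get $|G_\epsilon f(x)-G_\epsilon f(x_A)|\le20\tau$ for all $x$. As $\pi_\epsilon(G_\epsilon f)=0$, we conclude that $\|G_\epsilon\|\le40\tau$.

*The risk.* By the renewal-reward theorem, $\pi_\epsilon(z_1)=(2\tau/\Lambda)\,q(\epsilon)$. Let $V$ be the set of visited points of $S$. Then $q(V)\le1/2$.

Let $K$ be the number of regenerations during the last $N$ steps. The $K$ cycles that they start have mean total length $\Lambda\mathbf EK$ by Wald's identity, and this mean is at most $N+\Lambda$. Each cycle visits $S$ once, so $\mathbf E|V|\le1+\mathbf EK\le2+N/\Lambda$. Lemma A.2 gives the lower bound
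$$\frac{(2\tau/\Lambda)^2}{24(4+N/\Lambda)}\ge c\mathcal R.\qquad∎$$

### A.4 Proof of Corollary 2.3

Take $\tau=4t_{\rm mix}$. Since $N\ge n/3$, Theorem 2.2 bounds the risk by
$$\frac{C\tau^2}{n}\,\mathbf E\min(1/\tau,1/t_A).\tag{8}$$
This gives the first bound.

Continue the trajectory beyond time $n$. Let $1=\sigma_1<\sigma_2<\dots$ be the times at which new states appear, and let $A_j$ be the set of the first $j$ distinct states. The quantity $t_A$ is non-decreasing in $A$, and $\sum_{j:\sigma_j\le m}(\sigma_{j+1}-\sigma_j)\ge m$. Therefore
$$\frac m{t_A}\le\sum_j\mathbf 1_{\{\sigma_j\le m,\ t_{A_j}<\infty\}}\frac{\sigma_{j+1}-\sigma_j}{t_{A_j}}.$$
By the strong Markov property at $\sigma_j$, each ratio has conditional mean at most $1$. Hence
$$\mathbf E[1/t_A]\le\mathbf E|A|/m,\tag{9}$$
which gives the second bound.

For the third, let $\Phi=\sum_x\min(1,n\pi(x))\ge1$ and $j=\lfloor m/2\rfloor$. A stationary trajectory of length at most $n$ visits at most $\Phi$ states on average. The law of $(X_{j+1},\dots,X_m)$ is within total variation distance $d(j)\le2^{-\lfloor j/t_{\rm mix}\rfloor}\le C\tau/n$ of the stationary one. Applying (9) to a stationary segment of length $m-j$, and using monotonicity, we obtain
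$$\mathbf E\min(1/\tau,1/t_A)\le\frac{\Phi}{m-j}+\frac{d(j)}\tau\le\frac{C\Phi}n.$$
Inserting this in (8) gives the third bound. Finally, $\Phi/n\to0$ by dominated convergence. ∎

### A.5 Proof of Theorem 2.4

The upper bound follows from Corollary 2.3. For the lower bound, let $v=\min(w,1/n)$, viewed as a measure. Since $v(1)=\dots=v(4)$, there is a finite set $S\subset\{4,5,\dots\}$ containing $4$ such that
$$v(S)\ge\tfrac15\min(1,v(\mathcal X)).\tag{10}$$
Put
$$q=v|_S/v(S),\qquad p=\tfrac14\min(v(S),1/\tau),\qquad\rho=4^{-1/\tau},\qquad z_0=2,\qquad z_1=3.$$
For $y\in S$ and $j\in\{0,1\}$, define
$$P_\epsilon(y|1)=p\,q(y),\qquad P_\epsilon(z_{\epsilon_y}|y)=\rho,\qquad P_\epsilon(z_j|z_j)=\rho,$$
and send the remaining mass of every row to state $1$.

Every row gives mass at least $1-\rho$ to state $1$, so $d(\tau)\le\rho^\tau=1/4$. The balance equations give
$$\pi_\epsilon(y)=\pi_\epsilon(1)\,p\,q(y)\le w(y),\qquad\pi_\epsilon(z_1)=\pi_\epsilon(1)\,\frac{p\rho}{1-\rho}\,q(\epsilon),$$
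and states outside $S\cup\{1,2,3\}$ have zero mass. Thus $P_\epsilon\in\mathcal P(\tau,w)$.

Since $s\le4^s-1\le3s$ on $[0,1]$, we have $\tau/3\le\rho/(1-\rho)\le\tau$. Hence $\pi_\epsilon(1)=(1+p+p\rho/(1-\rho))^{-1}$ is at least $2/3$, and it does not depend on $\epsilon$. We may therefore take $\kappa=2p\tau/9$.

Condition on $X_1=1$, which costs at most a factor $2/3$. Let $V$ be the set of visited points of $S$. Then $\mathbf P(y\in V)\le npq(y)\le nv(y)/4\le1/4$, so $\mathbf Eq(V)\le1/4$ and $\mathbf E|V|\le np$. Moreover $np\ge1/4$, because $v(S)\ge1/n$ and $\tau\le n$. By Lemma A.2 and (10), the minimax risk is at least
$$c\,\frac{p^2\tau^2}{np}=c\,\frac\tau n\,p\tau\ge c'\,\frac\tau n\min(1,\tau v(\mathcal X)).\qquad∎$$

### A.6 Proof of Theorem 2.5

*Upper bound.* Condition on the first half, and let $\phi=(f-\pi_A(f))\mathbf 1_{A^c}$ for a test function $f$. Since $\pi(\phi)=\pi(f)-\pi_A(f)$,
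$$\widehat\pi_n^{\,\rm rev}(f)-\pi(f)=\frac1N\sum_{i>m}\bar\phi(X_i).$$
We have $\|\bar\phi\|\le2\mathbf 1_{A^c}+2\pi(A^c)$. By (3), the mean number of visits to $A^c$ is at most $N\pi(A^c)+2\|G\|$. Inequality (5) then bounds the conditional risk by
$$C\,\frac\tau n\Big(\pi(A^c)+\frac\tau n\Big).$$
By (4) and Markov's inequality, $\pi(y)\mathbf P(y\notin A)\le\min(\pi(y),8\tau/m)$. Hence $\mathbf E\pi(A^c)\le C\sum_y\min(\pi(y),\tau/n)$. The last sum lies between $\tau/n$ and $1$, and $\pi\le w$, so the upper bound follows.

*Lower bound.* Now let $v=\min(w,\tau/n)$, and choose $S$ and $q$ as in Appendix A.5. Put
$$p=\tfrac14\min(v(S),1),\qquad\eta=1-4^{-1/\tau}\le\min(3/4,2/\tau).$$
For $y\in S$, define
$$P_\epsilon(y|1)=p\,\eta\,q(y),\qquad P_\epsilon(1|y)=\frac{\eta}{1-\epsilon_y/4}.$$
The states of $S\cup\{1\}$ otherwise stay put, and all other states move to $1$.

Every row gives mass at least $\eta$ to state $1$, so $t_{\rm mix}\le\tau$. Detailed balance holds with
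$$\pi_\epsilon(y)=\pi_\epsilon(1)\,p\,q(y)(1-\epsilon_y/4)\le w(y),\qquad\pi_\epsilon(1)=\frac1{1+p\,(1-q(\epsilon)/4)}\ge\frac45 .$$
We may thus take $z=1$ and $\kappa=p/7$.

Condition on $X_1=1$. Let $\xi$ consist of $n$ independent draws from the row of state $1$, used for the successive steps from that state, and of $n$ independent uniform variables, used for the steps from $S$. Let $V$ be the set of points of $S$ among the draws. The data are a function of $(\xi,\epsilon|_V)$. We have $\mathbf P(y\in V)\le np\eta q(y)\le1/2$ and $\mathbf E|V|\le2np/\tau$, where $np/\tau\ge1/4$. Lemma A.2 gives the lower bound $c\,p\tau/n$, and (10) concludes the proof. ∎

## B Proof of Theorem 3.1

Constants here depend on $\Delta$ and $\rho$. Let $j$ be the smallest integer with $(\Delta/\rho)^j\ge2n$. Then $\Delta^j\asymp n\rho^j\asymp n^\gamma$.

*Upper bounds.* Since $d(s)\le\rho^s$, the mixing time is bounded on $\mathcal S$. From $\pi=(1-\rho)\sum_s\rho^s\delta_oQ^s$, we see that at most $2\Delta^j$ states carry all but $\rho^j$ of the mass. Hence
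$$\sum_x\min(1,n\pi(x))\le2\Delta^j+n\rho^j\le Cn^\gamma .$$
For any probability $\nu$,
$$\nu P^k-\pi=\rho^k(\nu-\pi)Q^k=\rho^k\big(\nu(f)-\pi(f)\big),$$
where $f(x)=Q^k(\cdot|x)\in\ell^2(\mathcal X)$ is a test function. Corollary 2.3 now gives the bound for $\widehat\pi_n^{\,\rm ex}P^k$. This estimator has depth $k$, because $\widehat\pi_n^{\,\rm ex}$ is carried by the visited states. Inequality (5) gives the bound for $\widehat\pi_n^{\,k}$.

*Lower bound for $\widehat\pi_n^{\,k}$.* Enumerate $\mathcal X$ starting from $o$, and let $Q$ be the shift. It acts isometrically on $\ell^2$, so $\mathbf{MSE}(\widehat\pi_n^{\,k})=\rho^{2k}\mathbf{MSE}(\widehat\pi_n^{\,0})$. The events $\{X_i=o\}$ are independent and have probability $1-\rho$. Thus $\mathbf{MSE}(\widehat\pi_n^{\,0})\ge\rho(1-\rho)/n$.

*Minimax lower bound.* Take a $\Delta$-ary tree of height $j$ rooted at $o$, on which $Q$ moves to a uniformly chosen child. Extend each leaf by a directed path with $k$ edges, and let $S$ be the set of the $\Delta^j$ endpoints. Let $Q$ send $y\in S$ to the twin $z_{\epsilon_y}$, fix both twins, and send all unused states to $o$. With $q$ uniform on $S$,
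$$\pi_\epsilon(z_1)=\rho^{j+k+1}q(\epsilon).$$

Condition on $X_1=o$, an event of probability $1-\rho$. An estimator of depth $k$ sees the row of $y\in S$ only if the corresponding leaf has been visited. Let $V$ be the set of endpoints whose leaf has been visited. Then $\mathbf P(y\in V)\le n(\rho/\Delta)^j\le1/2$, and $|V|\le\Delta^j$. Lemma A.2 gives the lower bound $c\,\rho^{2k}\rho^{2j}\Delta^{-j}\asymp\rho^{2k}n^{\gamma-2}$. ∎

## C Proofs of Sections 4 and 5

### C.1 Proof of Theorem 4.1

Write $\tilde\pi=\widehat\pi_n^{\,\rm pl}$, $\tilde P=P_{\widehat\theta_n}$ and $e=\tilde\pi(\tilde P-P)$. By Condition 1,
$$\|e\|_1\le\tilde\pi(L)\,O_{\mathbf P}(n^{-1/2}).\tag{11}$$

If $\mathcal X$ is finite, then $A=\mathcal X$ eventually. In that case $\tilde\pi(I-P)=e$, so $\tilde\pi-\pi=eG\to0$ in probability. Hence $e=\pi(\tilde P-P)+o_{\mathbf P}(n^{-1/2})$, and Condition 2 gives the result.

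Assume now that $\mathcal X$ is infinite. Fix an integer $\tau\ge\|G\|$, and use the notation of Appendix A.2 for the true kernel $P$. By irreducibility, $t<\infty$.

*Behaviour of $u$ and $h$.* Almost surely $A\uparrow\mathcal X$, so $t\to\infty$. Since $u(x)\le\mathbf E_xH_y+u(y)$, inequality (4) gives $0\le t-u(y)\le2\tau/\pi(y)$. Also $\|h(x)-h(y)\|\le2\tau\mathbf P_x(T_0<H_y)$. Thus, almost surely,
$$u(y)/t\to1\qquad\text{and}\qquad h(x)-h(y)\to0\qquad\text{for all }x,y.\tag{12}$$

*An exact identity.* Let $\alpha$ be as in (2), with $X_1$ in place of $x_A$. By construction, $\tilde\pi=a\,\alpha+(\tilde\pi\tilde P)\mathbf 1_A$ for some scalar $a\ge0$, which is zero in the closed case. Therefore
$$\tilde\pi=a\,\alpha+e\mathbf 1_A+(\tilde\pi P)\mathbf 1_A,$$
and iterating this relation gives $\tilde\pi=(a\,\alpha+e\mathbf 1_A)\Gamma$.

Put $\tilde U=\alpha\Gamma\bar f$ and $\tilde D=\alpha\Gamma\mathbf 1$. Since $\mathbf 1_A\Gamma\mathbf 1=u$ and $\mathbf 1_A\Gamma\bar f=g-h$, we have $1=a\tilde D+e(u)$ and $\tilde\pi(\bar f)=a\tilde U+e(g-h)$. Hence
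$$\tilde\pi(\bar f)-e(g)=\big(1-e(u)\big)\,\tilde U/\tilde D-e(h).$$

We have $\|\tilde U-U\|\le4\tau$, so (6) gives $\tilde U=O_{\mathbf P}(\sqrt{\max(t,n)/t})$. Next, $D\ge t$ and (7) give $1/D=O_{\mathbf P}(1/\max(t,n))$. Since $D-\tilde D=t-u(X_1)$, (12) shows that $\tilde D/D\to1$. Therefore $\tilde U/\tilde D=O_{\mathbf P}\big((t\max(t,n))^{-1/2}\big)$, which is both $o_{\mathbf P}(n^{-1/2})$ and $O_{\mathbf P}(1/t)$. We obtain
$$\|\tilde\pi(\bar f)-e(g)\|\le o_{\mathbf P}(n^{-1/2})+O_{\mathbf P}(1)\,|e(u/t)|+\|e(h)\|.\tag{13}$$
The constant in (6) does not depend on $f$. Hence, by (11), for any deterministic sequence of test functions $f_n$,
$$\|\tilde\pi(f_n)-\pi(f_n)\|\le O_{\mathbf P}(n^{-1/2})\,\big(1+\tilde\pi(L)\big).\tag{14}$$

*Linearisation of $e$.* Since $L\in L^2(\pi)$, there are numbers $a_n\to\infty$ with $a_n=o(\sqrt n)$ and $n\,\pi(L>a_n)\to0$. With probability tending to one, $L\le a_n$ at all visited states, and these states carry $\tilde\pi$. Applying (14) to $f_n=(L\wedge a_n)/a_n$ gives
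$$|\tilde\pi(L)-\pi(L\wedge a_n)|\le o_{\mathbf P}(1)\big(1+\tilde\pi(L)\big).$$
Hence $\tilde\pi(L)\to\pi(L)$ in probability. Then (14) shows that $\tilde\pi\to\pi$ pointwise in probability. By Scheffé's lemma, $\sum_xL(x)|\tilde\pi(x)-\pi(x)|\to0$ in probability. Conditions 1 and 2 now yield
$$\big\|e-(\widehat\theta_n-\theta^*)^{\mathsf T}B\big\|_1=o_{\mathbf P}(n^{-1/2}).$$

The rows of $B$ are summable and have total mass zero. By (12) and dominated convergence, $B(u/t)\to0$ and $Bh\to0$. The right-hand side of (13) is therefore $o_{\mathbf P}(n^{-1/2})$. Since $e(g)=(\widehat\theta_n-\theta^*)^{\mathsf T}BGf+o_{\mathbf P}(n^{-1/2})$, the theorem follows. ∎

### C.2 Proof of Proposition 5.1

At $\theta=0$, every row gives mass $1/2$ to state $0$. The kernel is thus irreducible and uniformly ergodic, with $\pi(x)=2^{-x-1}$. Condition 1 holds with $L(x)=x/2$. Condition 2 holds by dominated convergence, with $B(0)=-1/4$ and $B(x+1)=x\pi(x)/4$.

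The score is $x/2$ for a step from $x$ to $x+1$ and $-x/2$ for a step from $x$ to $0$. Hence $J=\sum_x\pi(x)x^2/4=3/4$. For $\theta>0$, we have $\sum_xP_\theta(0|x)<\infty$, so $P_\theta$ is transient. For $\theta\le0$, it is uniformly ergodic. The probability of transience is thus $\mathbf P(\widehat\theta_n>0)\to1/2$.

The signed measure $\nu(x)=\pi(x)(x-2)(x+1)/4$ has mass zero and satisfies $\nu(I-P)=B$. Therefore $BG=\nu$, and
$$\sum_x\sigma_*^2(\mathbf 1_{\{x\}})=\frac43\cdot\frac1{64}\sum_{x\ge0}4^{-x}(x^2-x-2)^2=\frac43\cdot\frac1{64}\cdot\frac{512}{81}=\frac{32}{243}.$$
Finally, $P^s(x|x)$ vanishes for $1\le s\le x$ and equals $\pi(x)$ for $s>x$. It follows that $\sigma_0^2(\mathbf 1_{\{x\}})=\pi(x)-(2x+1)\pi(x)^2$, and these terms sum to $4/9$. ∎
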